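\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Global Convergence of Adaptive ISTA with the\\ Median Absolute Deviation for Deterministic Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive ISTA with the median absolute deviation (MAD) resets its threshold from the current iterate at every step, so it needs no knowledge of the noise level. Only local convergence has been proved for it. We give guarantees that hold from every initial point for deterministic, possibly highly coherent matrices, including all convolutions with a finite filter. When the threshold multiplier is large enough, the iterates match, on average, the LASSO tuned with the true noise level. For separated spikes above the noise, the fixed point is unique with high probability and every trajectory converges to it linearly. For tight frames with $N$ columns, these guarantees hold above rank $N/2$ and fail below it. Replacing the median by a suitable quantile restores them at every undersampling ratio.
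\end{abstract}

\section{Introduction}

Sparse deconvolution, super-resolution and compressive sensing all ask for a sparse signal $x_0\in\mathbb{R}^N$ given
\begin{equation}
y=Ax_0+w,\qquad w\sim\mathcal{N}(0,\sigma^2I),
\end{equation}
where $A\in\mathbb{R}^{M\times N}$ and $\sigma>0$. The standard estimate is the LASSO \cite{tib}, a minimizer of
\begin{equation}\label{lasso}
\tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1 ,
\end{equation}
which can be computed by the Iterative Soft-Thresholding Algorithm (ISTA) \cite{ddd}. A good $\lambda$ is proportional to $\sigma$, which is rarely known. Adaptive ISTA with the MAD estimates the noise level at every step by the median rule of \cite{dj}:
\begin{equation}\label{mad}
z^k=x^k+\mu A^T(y-Ax^k),\qquad x^{k+1}=\soft\big(z^k,\gamma\operatorname{median}(|z^k|)\big).
\end{equation}
Here $\soft(z,\theta)=\sign(z)(|z|-\theta)_+$ and $\gamma>1$.

Global results for other adaptive strategies rely on incoherence or on a random matrix. The $K$-sparse strategy converges linearly under coherence or restricted isometry (RIP) conditions when the sparsity is known \cite{maleki,wang}, and has no worst-case restricted optimality guarantee \cite{liu}. Strategies that estimate the interference level were tuned empirically in \cite{md}, and are understood for approximate message passing with Gaussian matrices \cite{dmm,bm}. Hard thresholding with a scheduled threshold adapts to $\sigma$ under the RIP \cite{ndaoud}. A different route is to estimate $\sigma$ inside a convex program, as the square-root and scaled LASSO do \cite{bcw,sz}. It was applied to deconvolution in \cite{boyer}, under an upper bound on the signal-to-noise ratio.

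The closest work is by Feng and Selesnick \cite{fs}. They showed that the fixed points of \eqref{mad} are LASSO solutions, that they can be multiple or unstable, and that convergence is linear near a stable one. In their experiments, \eqref{mad} performs about as well as the LASSO with known $\sigma$, even for convolution and truncated DCT matrices. They asked for a global convergence guarantee, a bound on the spread of the fixed points, and an explanation of this performance for deterministic matrices. Table~\ref{tab} summarizes the situation.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Strategy & Matrix & Guarantee\\
\hline
$K$-sparse \cite{maleki,wang} & incoherent or RIP & global, up to an error bound\\
Scheduled hard threshold \cite{ndaoud} & RIP & minimax error, started at zero\\
MAD \cite{fs} & arbitrary & local, near a stable fixed point\\
MAD, this paper & deterministic, may be coherent & global, matches the LASSO with known $\sigma$\\
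\hline
\end{tabular}
\caption{Guarantees for adaptive thresholding}\label{tab}
\end{table}

The main obstacle is that the median can collapse. A small threshold lets the iterate fit the noise, which makes the next threshold smaller still. We show that the rank of $A$ governs this collapse. Our contributions are the following.
\begin{enumerate}
\item For tight frames and for matrices in general position, of rank above $N/2$, the median cannot stay far below the noise level for more than a bounded number of steps unless the error is large (Theorem~\ref{thm:collapse}). This holds for any signal and any $\gamma$.
\item From every initial point, the thresholds and the iterates track those of the LASSO with known $\sigma$, and all fixed points have nearly the same $\lambda$ (Theorem~\ref{thm:oracle}). The signal need only be close to one that has a dual certificate. Below rank $N/2$ this fails (Proposition~\ref{prop:barrier}).
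\item For up to $o(N/\log^4N)$ separated spikes above the noise, the fixed point is unique and attracts every trajectory at a linear rate (Theorem~\ref{thm:global}).
\end{enumerate}
Section~\ref{sec:examples} checks the hypotheses for the two deterministic problems of \cite{fs}. In all three theorems the noise is the only random quantity. The last two require $\gamma$ to be large, and we have not optimized the constants.

\section{Properties of the Median Threshold}

This section fixes the setting and bounds the median from below.

\subsection{Setting}

We write $\|\cdot\|$ for the Euclidean and spectral norms, scale $A$ so that $\|A\|\le1$, and take $0<\mu<2$. Restricting $y$ to the range of $A$ changes neither \eqref{mad} nor the LASSO solutions. We therefore assume that $M$ is the rank of $A$. Let $A_J$ denote the columns indexed by $J$, and put
\[
G=A^TA,\qquad B=I-\mu G,\qquad \kappa=\mu(2-\mu),\qquad z(x)=Bx+\mu A^Ty .
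\]

We treat other quantiles along with the median. Fix $q\in(0,1/2]$, and let $m(z)$ be the mean of the $\lceil qN\rceil$th and the $(\lfloor qN\rfloor+1)$th largest entries of $|z|$. For $q=1/2$ this is the median. In all cases
\begin{equation}\label{quant}
\#\{i:|z_i|>m(z)\}\le qN\le\#\{i:|z_i|\ge m(z)\}.
\end{equation}
A \emph{trajectory} starts at an arbitrary point $x^0$ and follows
\begin{equation}\label{iter}
z^k=z(x^k),\qquad \theta_k=\gamma\, m(z^k),\qquad x^{k+1}=\soft(z^k,\theta_k).
\end{equation}
Step $k$ is an ISTA step with parameter $\lambda_k=\lambda(x^k)$, where $\lambda(x)=\gamma m(z(x))/\mu$.

\begin{definition}\label{def:adm}
Let $a,\delta\in(0,1/2)$ and $\eta=\eta_0\delta^4$, where $\eta_0$ is a small absolute constant. The pair $(A,\mu)$ is \emph{admissible} if every column of $A$ has norm at least $a$ and one of the following holds.
\begin{itemize}
\item[(a)] $q=1/2$, $M\ge(1/2+\delta)N$, and every $A_J$ has at least $\min(|J|,M)-\eta N$ singular values $\ge a$.
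\item[(b)] $AA^T=I$, $\mu=1$ and $M\ge(q+\delta)N$.
\item[(c)] $A$ has at least $(2q+\delta)N$ singular values $\ge a$.
\end{itemize}
\end{definition}

Condition (a) is a general position requirement. It ignores $\eta N$ singular values, so neighboring columns may be strongly correlated. Condition (c) is useful only when $q<1/2$.

We assume admissibility everywhere except in Proposition~\ref{prop:barrier}. The letters $c,C$ denote positive constants that depend only on $a,\delta,q,\mu$ and the number $\beta$ of Definition~\ref{def:cert}, unless stated otherwise. We always take $N$ large in terms of the fixed parameters.

\subsection{The Median Does Not Collapse}

\begin{theorem}\label{thm:collapse}
Let $L=3\lceil8/\delta\rceil$ and $H\ge1$, and let $t>0$ be small enough in terms of $H,a,\delta,q,\mu$. For any $x_0$, with probability at least $1-2e^{-N/2}$, we have $\|w\|\le2\sigma\sqrt N$ and the following.
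\begin{itemize}
\item[(i)] If at most $a^2N/4$ entries of $|x|$ exceed $t\sigma$, then $m(z(x))>t\sigma$.
\item[(ii)] For every $\gamma\ge1$ and every trajectory, any $L+1$ consecutive steps include one with $m(z^k)>t\sigma$ or $\|A(x^k-x_0)\|>H\sigma\sqrt N$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Take $\sigma=1$. The bound $\|w\|\le2\sqrt N$ fails with probability at most $e^{-N/2}$, and we assume it holds. We show that a violation of (i) or (ii) puts $y$ close to one of $e^{O(N)}$ fixed affine subspaces of large codimension.

To each violation we attach a \emph{pattern}, which is a list of index sets and signs. Say that a vector has \emph{dimension} $n$ with \emph{error} $\rho$ if it lies within $\rho\sqrt N$ of an affine subspace of dimension at most $n$ that is determined by the pattern. The subspace may depend on $A$, $x_0$ and the fixed parameters, but not on $w$, the iterates or the thresholds. Errors are $O(t)$ unless stated, with constants that may depend on $H$ but not on $t$.

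Dimensions add under sums, and they do not increase under a bounded linear map determined by the pattern. A truncated pseudoinverse gives a converse rule:
\begin{itemize}
\item[(P)] If $\Phi$ has $n_1$ columns and at least $n_2$ singular values $\ge\alpha$, and $\Phi f$ has dimension $n$ with error $\rho$, then $f$ has dimension $n+n_1-n_2$ with error $\rho/\alpha$.
\end{itemize}
We claim that, for every pattern,
\begin{equation}\label{claim}
y\text{ has dimension }M-\eta'N\text{ with error }O(\sqrt t),\qquad \eta'=\min(\eta,a^2/8).
\end{equation}
Since $\mathbb{P}(\chi^2_n\le un)\le(eu)^{n/2}$, the event in \eqref{claim} has probability at most $(O(t))^{\eta'N/2}$. There will be at most $2\cdot4^{(L+1)N}$ patterns, so for small $t$ a union bound proves the theorem.

\emph{Part (i).} The pattern consists of the set where $|x_i|>t$ and a set $J$ of at least $N/2$ indices where $|z(x)_i|\le t$. Then $x$ has dimension $a^2N/4$, and so does $\mu A_J^Ty=z(x)_J-(Bx)_J$. The matrix $A_J$ has norm at most $1$ and squared Frobenius norm at least $a^2|J|$. Hence it has at least $3a^2|J|/4\ge3a^2N/8$ singular values $\ge a/2$. Rule (P) gives \eqref{claim}.

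\emph{Part (ii).} Number the violating steps $0,\dots,L$. For each $k$, the pattern records a set $J_k$ of $\lceil(1-q)N\rceil$ indices with $|z^k_i|\le m(z^k)\le t$, and the vector $\sign(x^{k+1})$. The support $I_k$ of $x^{k+1}$ is disjoint from $J_k$. Thus $z^k$ and $x^{k+1}$ both have dimension $qN$.

In case (b) we have $y=Az^0$, and \eqref{claim} follows. In case (c), $\mu A^Ty=z^1-Bx^1$ has dimension $2qN$, and (P) gives \eqref{claim}. For the median this last count equals $N$ and yields nothing, so case (a) needs several steps of the iteration. Write $f\equiv f'$ if $f-f'$ has dimension $O(L\eta N)$. The constants in all dimension counts below are absolute.

\emph{Step 1: reduction to gradient descent.} Let $k<L$ and $J=J_{k+1}$. The vector $\mu A_J^Ty=z^{k+1}_J-(Bx^{k+1})_J$ has dimension $|I_k|$. By (P), $y$ has dimension $M-N/2+\eta N+|I_k|$. This proves \eqref{claim} unless $|I_k|>N/2-2\eta N$ for all $k<L$, which we now assume.

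The vector $z^k-x^{k+1}$ equals $\theta_k\sign(x^{k+1})$ on $I_k$ and is bounded by $t$ on $J_k$. At most $2\eta N$ coordinates remain, so it has dimension $2\eta N+1$. Up to a vector of that dimension, $z^{k+1}$ therefore equals $Bz^k+\mu A^Ty$. Iterating this relation gives
\begin{equation}\label{gd}
z^l\equiv z^k+\mu A^T\Sigma_{l-k}\,r^k\qquad(0\le k<l\le L),
\end{equation}
where $r^k=y-Az^k$ and $\Sigma_j=\sum_{i<j}(I-\mu AA^T)^i$. The eigenvalues of $\Sigma_j$ lie between $\min(1,2-\mu)$ and $L$.

\emph{Step 2: the sets $J_k$ nearly coincide.} Let $k<l<L$ and $U=J_k\cup J_l\cup J_L$. Restricting \eqref{gd} to $J_k\cap J_l$ and applying (P) shows that $r^k$ has dimension $M-|J_k\cap J_l|+O(L\eta N)$.

Restricting \eqref{gd} to $J_l$, and its version for the pair $(k,L)$ to $J_L$, shows that $z^k_U\equiv\Phi r^k$. Here $\Phi$ is a bounded matrix determined by the pattern, with zero rows on $J_k$. Hence
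\[
y=r^k+Az^k\equiv(I+A_U\Phi)r^k+A_{U^c}z^k_{U^c}.
\]
Since $|J_k\cap J_l|+|J_k\cup J_l|\ge N$, the vector $y$ has dimension
\[
M-|J_k\cap J_l|+N-|U|+O(L\eta N)\le M-|J_L\setminus(J_k\cup J_l)|+O(L\eta N).
\]
This proves \eqref{claim} unless $|J_L\setminus(J_k\cup J_l)|=O(L\eta N)$ for all $k<l<L$, which we now assume.

Then all but $O(L^3\eta N)\le\delta N/8$ indices of $J_L$ are missing from at most one of $J_0,\dots,J_{L-1}$. Split $0,\dots,L-1$ into $L/3\ge8/\delta$ consecutive triples. By averaging, one triple satisfies
\[
|W|\ge N/2-\delta N/4,\qquad W=J_k\cap J_{k+1}\cap J_{k+2}.
\]

\emph{Step 3: three steps with a common small set.} Put $z=z^k$, $g=\mu A^Tr^k$ and $\Gamma=A_W^TA_{W^c}$. By \eqref{gd}, the vectors $z$, $z+g$ and $z+2g-\mu Gg$ are all $\equiv0$ on $W$. Thus $g_W\equiv0$ and $(Gg)_W\equiv0$. Together with $y=r^k+Az$, this gives
\begin{equation}\label{two}
\Gamma g_{W^c}\equiv0,\qquad A_W^Ty\equiv\Gamma z_{W^c}.
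\end{equation}
Let $n$ be the number of singular values of $\Gamma$ that are at least $\sqrt t$.

Suppose $n>|W|-\delta N/4$. We have $|W^c|-|W|\le\delta N/2$. By the first relation in \eqref{two} and (P), $g$ has dimension $3\delta N/4+O(L\eta N)$ with error $O(\sqrt t)$. By (P) for $A^T$, so does $r^k$. Since $z$ has dimension $N/2$, the vector $y=r^k+Az$ has dimension $M-\delta N/4+O(L\eta N)$.

Suppose instead that $n\le|W|-\delta N/4$. The vector
\[
A(z-x_0)=(I-\mu AA^T)A(x^k-x_0)+\mu AA^Tw
\]
has norm at most $(H+4)\sqrt N$. So $A_{W^c}z_{W^c}$ has dimension $0$ with error $H+5$. As $|W^c|\le M$, rule (P) shows that $z_{W^c}$ has dimension $\eta N$ with error $O(1)$. Now $\Gamma$ is a matrix of rank $n$ plus one of norm at most $\sqrt t$. Hence $\Gamma z_{W^c}$ has dimension $n+\eta N$ with error $O(\sqrt t)$. By the second relation in \eqref{two} and (P), $y$ has dimension
\[
M-|W|+n+O(L\eta N)\le M-\delta N/4+O(L\eta N).
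\]
In both cases \eqref{claim} holds when $\eta_0$ is small.
\end{IEEEproof}

\section{Consistency of Adaptive ISTA with the MAD}

We now compare \eqref{iter} with the LASSO that knows $\sigma$. Define $\nu$ by
\[
\frac1N\sum_{i=1}^N\mathbb{P}(|A_i^Tw|>\nu\sigma)=q ,
\]
so that $c\le\nu\le C$. For the median and equal column norms, $\nu\approx0.6745\,\|A_i\|$. The \emph{oracle parameter} is $\hat\lambda=\gamma\nu\sigma$, and $\hat x$ denotes a minimizer of \eqref{lasso} with $\lambda=\hat\lambda$. For $\varepsilon\in(0,1/2)$ let
\[
\Lambda=[(1-\varepsilon)\hat\lambda,(1+\varepsilon)\hat\lambda].
\]

\subsection{An Energy Inequality}

We measure sparsity by a dual certificate \cite{fuchs} and its Bregman distance \cite{bo}.

\begin{definition}\label{def:cert}
Fix $\beta\in(0,1)$. A \emph{certificate} for a vector $x^\natural\ne0$ with support $S$ is a vector $p$ such that $A_S^Tp=\sign(x^\natural_S)$ and $\|A_{S^c}^Tp\|_\infty\le1-\beta$. We put $D(x)=\|x\|_1-\langle p,Ax\rangle$.
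\end{definition}

Fix such a pair $(x^\natural,p)$, independent of $w$. The vector $x^\natural$ may be $x_0$ or an approximation to it. Note that
\[
D(x^\natural)=0,\qquad D(x)\ge\beta\|x_{S^c}\|_1,\qquad 1\le|S|\le\|p\|^2 .
\]

\begin{lemma}\label{lem:energy}
Let $\theta\ge0$ and $w=w'+e$, where $A_S^Tw'=0$ and $2\mu\|A^Tw'\|_\infty\le\beta\theta$. For any $x$ and $\bar x$, put $x^+=\soft(z(x),\theta)$, $f=z(x)-x^+-\mu A^Tw'$ and $\bar e=e-A(\bar x-x_0)$. Then
\[
\|x^+-\bar x\|^2+\frac\kappa2\|A(x-\bar x)\|^2+\theta D(x^+)+\frac12\|f\|^2
\le\|x-\bar x\|^2+\frac{22}\kappa\big(\|\bar e\|^2+\theta^2\|p\|^2\big)+3\theta D(\bar x).
\]
\end{lemma}

\begin{IEEEproof}
Let $h=x-\bar x$ and $h^+=x^+-\bar x$. Then $h^++f=h+\mu A^T(\bar e-Ah)$. Since $\|A\|\le1$, this gives
\begin{align*}
\|h^+\|^2+2\langle f,h^+\rangle+\|f\|^2&\le\|h\|^2-\kappa\|Ah\|^2+4\|\bar e\|\|Ah\|+4\|\bar e\|^2,\\
\|Ah^+\|&\le\|Ah\|+2\|\bar e\|+\|f\|.
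\end{align*}
Because $z(x)-x^+\in\theta\,\partial\|x^+\|_1$,
\[
\langle z(x)-x^+,h^+\rangle\ge\theta(\|x^+\|_1-\|\bar x\|_1)=\theta\big(D(x^+)-D(\bar x)+\langle p,Ah^+\rangle\big).
\]
The hypotheses on $w'$ give $2\mu|\langle A^Tw',h^+\rangle|\le\theta(D(x^+)+D(\bar x))$. Therefore
\[
2\langle f,h^+\rangle\ge\theta D(x^+)-3\theta D(\bar x)-2\theta\|p\|\big(\|Ah\|+2\|\bar e\|+\|f\|\big).
\]
Apply Young's inequality to the four products, spending $\frac\kappa4\|Ah\|^2$ twice and $\frac12\|f\|^2$ once.
\end{IEEEproof}

The next lemma supplies the splitting of $w$. Its proof follows an argument from discrepancy theory \cite{rothvoss}.

\begin{lemma}\label{lem:split}
Let $\tau\ge2$. With probability at least $1-1/N$ we can write $w=w'+e$ with $A_S^Tw'=0$, $\|A^Tw'\|_\infty\le\tau\sigma$, $\|w'\|\le\|w\|$ and
\[
\|e\|^2\le4\sigma^2\big(|S|+2Ne^{-\tau^2/2}+\log N\big).
\]
\end{lemma}

\begin{IEEEproof}
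Take $\sigma=1$. The first two conditions define a closed convex set $\mathcal{P}$ containing $0$. Let $w'$ be the projection of $w$ onto it, so that $\|w'\|\le\|w\|$.

By \v{S}id\'ak's inequality \cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So within $(\range A_S)^\perp$, the set $\mathcal{P}$ has measure at least $(1-e^{-\tau^2/2})^N\ge\exp(-2Ne^{-\tau^2/2})$. A standard Gaussian vector $\xi$ satisfies $\mathbb{E}\exp(\dist(\xi,\mathcal{P})^2/4)\le1/\mathbb{P}(\xi\in\mathcal{P})$ \cite{maurey}. Including the independent component of $w$ in $\range A_S$, we get
\[
\mathbb{E}\exp(\|e\|^2/4)\le2^{|S|/2}\exp(2Ne^{-\tau^2/2}).
\]
Markov's inequality finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:cal}
For each $\varepsilon$ there is $\varepsilon_1>0$ with the following property. If $|S|\le\varepsilon_1N$, then with probability at least $1-2e^{-\varepsilon_1N}$, we have $\lambda(x)\in\Lambda$ for all $x$ with $\|A(x-x_0)\|\le\varepsilon_1\sigma\sqrt N$ and $\|x_{S^c}\|_1\le\varepsilon_1\sigma N$.
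\end{lemma}

\begin{IEEEproof}
The function $u\mapsto N^{-1}\sum_i\mathbb{P}(|A_i^Tw|>u\sigma)$ equals $q$ at $\nu$ and has slope at most $-c$ on $[0,2\nu]$. Replace the indicator of $|A_i^Tw|>u\sigma$ by a linear ramp of width $\varepsilon\nu\sigma/4$. The sum of these ramps is a $4\sqrt N/(\varepsilon\nu\sigma)$-Lipschitz function of $w$.

Gaussian concentration then gives $\zeta=c\varepsilon$ such that, with the stated probability, at least $(q+\zeta)N$ of the $|A_i^Tw|$ exceed $(1-\varepsilon/2)\nu\sigma$, and at most $(q-\zeta)N$ exceed $(1+\varepsilon/2)\nu\sigma$. For small $\varepsilon_1$, Markov's inequality shows that
\[
z(x)-\mu A^Tw=x-\mu G(x-x_0)
\]
has fewer than $\zeta N$ entries of magnitude above $\mu\varepsilon\nu\sigma/2$. Now apply \eqref{quant}.
\end{IEEEproof}

\subsection{Comparison with the LASSO with Known Noise Level}

Define the error scale and a set of reference points by
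\begin{align*}
\cE&=\|A(x^\natural-x_0)\|^2+\sigma^2\big(\gamma^2\|p\|^2+Ne^{-c_1\gamma^2}\big),\\
\cR&=\{\bar x:\ \|A(\bar x-x_0)\|^2+\gamma\sigma D(\bar x)\le C_*\cE\}.
\end{align*}
For a trajectory, let
\[
Q_k=\|A(x^k-x_0)\|^2+\theta_kD(x^{k+1}).
\]
Call step $k$ \emph{quiet} if $Q_k\le C_2\cE$ and $\|x^k_{S^c}\|_1\le\varepsilon_1\sigma N$. Here $C_*$ is any sufficiently large constant, and $c_1,C_2$ are fixed in the next proof. None of the three depends on $\varepsilon$.

The next result says that the steps that are not quiet have a bounded total cost. The reason is that each collapse of the median is short, and is preceded by a step that dissipates more energy than the collapse can add.

\begin{proposition}\label{prop:account}
For each $\varepsilon$ there are $\gamma_0,c_0>0$ such that, if $\gamma\ge\gamma_0$ and $\cE\le c_0\sigma^2N$, the following hold with probability at least $1-2/N$.
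\begin{itemize}
\item[(i)] $\lambda_k\in\Lambda$ at every quiet step, and $\lambda(x)\in\Lambda$ for every $x\in\cR$ supported on $S$.
\item[(ii)] $\hat x\in\cR$.
\item[(iii)] For every trajectory, every nonempty compact $\cK\subset\cR$ and every $n$, the numbers $V_k=\dist(x^k,\cK)^2$ satisfy
\begin{equation}\label{account}
\sum_{k<n,\ k\text{ not quiet}}\Big(V_{k+1}-V_k+\frac\kappa{16}Q_k+\cE\Big)\le C\sigma^2N .
\end{equation}
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Since $|S|\le\cE/\sigma^2\le c_0N$, part (i) follows from Lemma~\ref{lem:cal} when $c_0$ is small.

We choose $H$ below. Take $t\le\mu\nu$ as in Theorem~\ref{thm:collapse}, and set $\tau=\beta\gamma t/4$ and $c_1=\min(1,\beta^2t^2/32)$. We work on the events of Theorem~\ref{thm:collapse} and Lemmas~\ref{lem:split} and~\ref{lem:cal}. Since $\gamma^2+Ne^{-\gamma^2}\ge\log N$, we have $\|e\|^2\le12\cE$. This splitting of $w$ may be used in Lemma~\ref{lem:energy} whenever $\theta\ge\gamma t\sigma$. Taking $x=x^+=\hat x$, $\theta=\mu\hat\lambda$ and $\bar x=x^\natural$ proves (ii), with $C_*$ independent of $H$.

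Call step $k$ \emph{high} if $m(z^k)>t\sigma$, and \emph{low} otherwise. Let $\bar x\in\cR$. Apply Lemma~\ref{lem:energy} with the above splitting at high steps, and with $w'=0$, $e=w$ at low steps. By \eqref{quant},
\[
\sqrt{qN}\,\theta_k/\gamma\le\|z^k-x^{k+1}\|\le\|f\|+4\sigma\sqrt N .
\]
Hence $\theta_k^2\|p\|^2+\theta_kD(\bar x)\le C\cE\,(1+\|f\|^2/(\sigma^2N))$. For small $c_0$, the left side of Lemma~\ref{lem:energy} absorbs the term in $\|f\|^2$. Choosing $\bar x$ as a point of $\cK$ nearest to $x^k$, we obtain
\begin{equation}\label{onestep}
V_{k+1}-V_k+\frac\kappa4Q_k\le
\begin{cases}C_1\cE&\text{at high steps},\\ C_1\sigma^2N&\text{at all steps}.\end{cases}
\end{equation}
The constant $C_1$ does not depend on $H$ or $t$. We may therefore set
\[
C_2=8(C_1+1)/\kappa,\qquad H^2=16(C_1+1)(L+2)/\kappa .
\]

Call step $j$ \emph{costly} if $Q_j\ge H^2\sigma^2N$. For small $c_0$, a costly step is not quiet. Call step $k$ \emph{exceptional} if it is low or if $\|x^k_{S^c}\|_1>\varepsilon_1\sigma N$. We claim that every exceptional $k\ge L+1$ has a costly step in $[k-L-1,k]$.

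First let $k\ge L$ be low. If all of $k-L,\dots,k$ are low, one of them is costly by Theorem~\ref{thm:collapse}(ii). Otherwise some high step $j$ in this range is followed by a low one. By Theorem~\ref{thm:collapse}(i) and $|S|\le a^2N/8$, at least $a^2N/8$ entries of $|x^{j+1}_{S^c}|$ exceed $t\sigma$. So $Q_j\ge\gamma\beta t^2a^2\sigma^2N/8$, and $j$ is costly when $\gamma_0$ is large.

Next let $\|x^k_{S^c}\|_1>\varepsilon_1\sigma N$. If $k-1$ is low, the first case applies to it. If $k-1$ is high, then $Q_{k-1}\ge\gamma t\beta\varepsilon_1\sigma^2N$, and $k-1$ is costly when $\gamma_0$ is large. This proves the claim.

It follows that the number of exceptional steps before $n$ is at most
\[
L+1+\frac{L+2}{H^2\sigma^2N}\sum_{j<n,\ j\text{ not quiet}}Q_j .
\]
By \eqref{onestep}, the quantity $V_{k+1}-V_k+\frac\kappa8Q_k+\cE$ is at most $(C_1+1)\sigma^2N$ at exceptional steps. A step that is neither quiet nor exceptional is high and has $Q_k>C_2\cE$, so there this quantity is at most $0$. Summing over the steps that are not quiet and using the value of $H$ gives \eqref{account}.
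\end{IEEEproof}

\begin{theorem}\label{thm:oracle}
For each $\varepsilon\in(0,1/2)$ there are $\gamma_0,c_0>0$ with the following property. Suppose $\gamma\ge\gamma_0$ and $\cE\le c_0\sigma^2N$. Then, with probability at least $1-2/N$, we have $\|A(\hat x-x_0)\|^2\le C\cE$, and for every initial point $x^0$ and every $n\ge1$,
\begin{equation}\label{main}
\frac1n\sum_{k<n}\Big(\|A(x^k-\hat x)\|^2+\cE\,\mathbf{1}\{\lambda_k\notin\Lambda\}\Big)\le\varepsilon\cE+\frac{C\,(\|x^0-\hat x\|^2+\sigma^2N)}{n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Use Proposition~\ref{prop:account} with $\cK=\{\hat x\}$. Part (ii) is the first assertion. Let
\[
h^k=x^k-\hat x,\qquad \phi=(z^k-x^{k+1})-(z(\hat x)-\hat x).
\]
Then $h^{k+1}+\phi=Bh^k$, so
\begin{equation}\label{firm}
\|h^{k+1}\|^2+2\langle\phi,h^{k+1}\rangle+\|\phi\|^2\le\|h^k\|^2-\kappa\|Ah^k\|^2 .
\end{equation}
At a quiet step, the subgradient inequalities at $x^{k+1}$ and $\hat x$ give
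\begin{align*}
\langle\phi,h^{k+1}\rangle&\ge\mu(\lambda_k-\hat\lambda)\big(\|x^{k+1}\|_1-\|\hat x\|_1\big)\\
&\ge-\mu\varepsilon\hat\lambda\big(D(x^{k+1})+D(\hat x)+\|p\|(\|Ah^k\|+\|\phi\|)\big).
\end{align*}
Each of $\hat\lambda D(x^{k+1})$, $\hat\lambda D(\hat x)$ and $\hat\lambda^2\|p\|^2$ is at most $C\cE$. By Young's inequality, quiet steps satisfy
\[
V_{k+1}-V_k+\tfrac\kappa2\|Ah^k\|^2\le C\varepsilon\cE .
\]
At the other steps, $\|Ah^k\|^2\le2Q_k+2C_*\cE$. Add the inequalities for the quiet steps to \eqref{account}, so that the $V_k$ telescope. This gives \eqref{main} with $C\varepsilon\cE$ in place of $\varepsilon\cE$. Since $C$ does not depend on $\varepsilon$, running the argument with $\varepsilon/C$ finishes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:fixed}
On the event of Theorem~\ref{thm:oracle}, every fixed point $x^*$ of \eqref{iter} is a LASSO solution with parameter in $\Lambda$, and $\|A(x^*-\hat x)\|^2\le\varepsilon\cE$.
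\end{corollary}

\begin{IEEEproof}
A fixed point solves \eqref{lasso} with $\lambda=\lambda(x^*)$. Take $x^0=x^*$ in \eqref{main} and let $n\to\infty$.
\end{IEEEproof}

\begin{remark}
Suppose $x^\natural=x_0$ has $s$ nonzero entries, $\|p\|^2=O(s)$, and $s/N$ is small. The choice $\gamma=C\sqrt{\log(N/s)}$ gives the familiar rate $\cE=O(\sigma^2s\log(N/s))$. The choice $\gamma=C\sqrt{\log N}$ needs no knowledge of $s$ and gives $O(\sigma^2s\log N)$. No bound on the signal-to-noise ratio is needed.
\end{remark}

\subsection{The Rank Barrier}

The rank conditions in Definition~\ref{def:adm}(a),(b) cannot be lowered past $qN$. In the next result the algorithm interpolates the noise. Its error $\|A(x-x_0)\|^2=\|w\|^2$ is then of order $\sigma^2M$, however sparse the signal is.

\begin{proposition}\label{prop:barrier}
\begin{itemize}
\item[(i)] If $M<qN$, then for all $y,\mu,\gamma$ there is a fixed point with threshold $0$ and $Ax=y$.
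\item[(ii)] Let $q=1/2$, $\mu=1$, $M=\lfloor\alpha N\rfloor$ with $0<\alpha<1/2$, and $\gamma\ge C_\alpha\sqrt{\log N}$. There are a matrix with $AA^T=I$ and column norms bounded below, and a $1$-sparse $x_0$ with a certificate of norm $\sqrt2$, for which the trajectory from $x^0=0$ converges to such a fixed point with probability tending to $1$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
(i) Some solution of $Ax=y$ has at most $M$ nonzero entries. It satisfies $z(x)=x$, and $m(x)=0$ by \eqref{quant}.

(ii) Let $O$ be an $M\times M$ orthogonal matrix with first row $\mathbf{1}^T/\sqrt M$. Let $R$ be an $(M-1)\times(N-M-1)$ matrix with orthonormal rows and equal column norms, such as a real harmonic frame. Put
\[
A=\frac1{\sqrt2}\left[\,e_1\ \ O\ \ \begin{pmatrix}0\\R\end{pmatrix}\right].
\]
Then $AA^T=I$. Let $x_0$ have one large positive entry, in the first position. Its certificate is $\sqrt2e_1$.

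Let $r^k$ denote the last $M-1$ entries of $y-Ax^k$. Suppose that $x^k$ vanishes on the last block, and that the first $M+1$ entries of $z^k$ are positive and exceed both $\theta_k$ and the other magnitudes. The last block of $z^k$ is $R^Tr^k/\sqrt2$. As $M+1<N/2$, the number $m(z^k)$ is a positively homogeneous function of this block, and it is at least the median magnitude of the block.

For $k=0$, with probability tending to $1$, this median is at least $c_\alpha\sigma$, by the concentration argument of Lemma~\ref{lem:cal}. Also, the largest magnitude in the block is at most $2\sigma\sqrt{\log N}$. So the block is thresholded to zero.

The last $M-1$ rows of $O$ annihilate $\mathbf{1}$, so shrinking the first $M+1$ entries does not affect $r^{k+1}$. Hence $r^{k+1}=r^k/2$. While the supposition holds, we thus have $\theta_k=2^{-k}\theta_0$, and the last block is always set to zero.

Finally, $Az^k=y$ gives $z^{k+1}-z^k=-B(z^k-x^{k+1})$, which has norm at most $\theta_k\sqrt N$. So $z^k$ travels a total distance of at most $2\theta_0\sqrt N\le4\gamma\sigma\sqrt{N\log N}$. The first $M+1$ entries of $z^0$ grow linearly with the amplitude of $x_0$. For a large amplitude the supposition therefore holds for all $k$. Then $\theta_k\to0$, and $x^k$ and $z^k$ converge to a common limit with $Ax=y$.
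\end{IEEEproof}

\section{Convergence Analysis}

Theorem~\ref{thm:oracle} leaves room for small persistent oscillations, and unstable fixed points do occur \cite{fs}. In this section we rule out both for separated spikes. The key fact is that the coordinates strongly coupled to the spikes are unlikely to lie at the median.

Let $x_0\ne0$ have support $S$, and put
\[
b_j=\sum_{l\in S\setminus\{j\}}|G_{jl}|,\qquad d=\min_{i\in S}\,(G_{ii}-b_i).
\]

\begin{definition}\label{def:sep}
The support $S$ is \emph{separated} if $d\ge a^2$, and every $j\notin S$ has $b_j\le(1-\beta)d$ and $\dist(A_j,\range A_S)\ge a$.
\end{definition}

This is a form of the exact recovery condition \cite{tropp}, as used for deconvolution in \cite{dm}. We also need a counting bound for correlated Gaussian variables.

\begin{lemma}\label{lem:count}
Let $u$ be a centered Gaussian vector with covariance $\preceq\sigma^2I$ and all variances at least $a^2\sigma^2$. Let $Y=\#\{j:u_j\in E_j\}$ for fixed Borel sets $E_j$. For $\xi>0$, with probability at least $1-2e^{-\xi}$,
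\[
\tfrac12\mathbb{E}Y-\xi/a^2\le Y\le2\,\mathbb{E}Y+\xi/a^2 .
\]
\end{lemma}

\begin{IEEEproof}
By \cite[Theorem 1(i)]{cdp}, if the covariance is at most $\varrho$ times its diagonal, then $\mathbb{E}\prod_jf_j(u_j)\le\prod_j(\mathbb{E}f_j(u_j)^\varrho)^{1/\varrho}$ for all measurable $f_j\ge0$. With $\varrho=a^{-2}$ this gives $\mathbb{E}e^{\pm a^2Y}\le\exp(a^2(e^{\pm1}-1)\mathbb{E}Y)$. Apply Markov's inequality.
\end{IEEEproof}

\begin{theorem}\label{thm:global}
Let $S$ be separated, and suppose that $\mu G_{jj}\le1$ and $\sum_i|G_{ij}|\le a^{-1}\log N$ for all $j$. For each $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, if
\[
\gamma\ge C_\varepsilon\sqrt{\log N}\qquad\text{and}\qquad\min_{i\in S}|x_{0,i}|\ge C_\varepsilon\gamma\sigma,
\]
the following hold with probability at least $1-C_\varepsilon\gamma^2|S|\log^3N/N$.
\begin{itemize}
\item[(i)] Iteration \eqref{iter} has exactly one fixed point $x^*$. It is the LASSO solution for some $\lambda^*\in\Lambda$, it has the signs of $x_0$, and $\|x^*-\hat x\|\le\varepsilon\|\hat x-x_0\|$.
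\item[(ii)] For every initial point and every $k\ge k_0=\lceil C_\varepsilon(\|x^0-x_0\|^2+\sigma^2N)/\hat\lambda^2\rceil$,
\[
\|x^k-x^*\|_\infty\le C_\varepsilon\hat\lambda\,(1-\mu d/2)^{k-k_0}.
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
In this proof, constants may depend on $\varepsilon$. We may assume $\varepsilon\le\beta/8$. We may also assume $\gamma^2|S|\log^3N\le N/C_\varepsilon$, since otherwise there is nothing to prove.

Let $\varsigma=\sign(x_{0,S})$, $p=A_SG_{SS}^{-1}\varsigma$ and $v=A^Tp$. By diagonal dominance, $G_{SS}^{-1}$ has norm at most $1/d$ on $\ell_1$, $\ell_2$ and $\ell_\infty$. So $|v_j|\le b_j/d$ off $S$, and $\|p\|^2\le|S|/d$. Thus $p$ is a certificate for $x^\natural=x_0$, and Proposition~\ref{prop:account} applies. With probability at least $1-1/N$ we also have $\|A^Tw\|_\infty\le2\sigma\sqrt{\log N}\le\varepsilon\hat\lambda$.

\emph{Step 1: an invariant box.} Let $r=(1+3\varepsilon)\hat\lambda/d$ and
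\[
\cK=\{x:\ x_{S^c}=0,\ \|x-x_0\|_\infty\le r\}.
\]
Points of $\cK$ have the signs of $x_0$, so $D=0$ on $\cK$, and $\cK\subset\cR$ for large $C_*$. For $x\in\cK$,
\begin{equation}\label{box}
|z(x)_j|\le\mu(1-4\varepsilon)\hat\lambda\quad(j\notin S),\qquad
|z(x)_i-x_{0,i}|\le(1-\mu d)r+\mu\varepsilon\hat\lambda\quad(i\in S).
\end{equation}
An ISTA step with any $\lambda\in\Lambda$ therefore sends $x$ to the vector that equals $z(x)_S-\mu\lambda\varsigma$ on $S$ and $0$ elsewhere. Its $\ell_\infty$ distance to $x_0$ is at most $r-\mu\varepsilon\hat\lambda$. Since $\|B\|\le1$, such a step also maps every point within $\mu\varepsilon\hat\lambda$ of $\cK$ into $\cK$.

By Proposition~\ref{prop:account}(i), iteration \eqref{iter} maps $\cK$ continuously into itself. By Brouwer's theorem it has a fixed point $x^*\in\cK$, with $\lambda^*=\lambda(x^*)\in\Lambda$. In the same way, the LASSO has a solution in $\cK$ for every $\lambda\in\Lambda$. That solution is unique, because $A_S$ is injective and the optimality inequalities off $S$ are strict. On $S$ it equals
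\begin{equation}\label{explicit}
x_{0,S}+G_{SS}^{-1}(A_S^Tw-\lambda\varsigma).
\end{equation}
Hence $\|x^*-\hat x\|\le\varepsilon\hat\lambda\sqrt{|S|}/d$, while $\|\hat x-x_0\|\ge(1-\varepsilon)\hat\lambda\sqrt{|S|}$. After rescaling $\varepsilon$ this proves (i), except for uniqueness, which will follow from (ii).

\emph{Step 2: every trajectory enters the box.} Let $V_k=\dist(x^k,\cK)^2$, and let $\tilde x^k$ be the point of $\cK$ nearest to $x^k$. At a quiet step, apply the threshold $\theta_k$ to $z(\tilde x^k)$ as well. The result lies in $\cK$, and \eqref{firm} holds for this pair of steps.

The two thresholds are equal, so each coordinate contributes a nonnegative amount to the inner product in \eqref{firm}. By \eqref{box}, each $j\notin S$ contributes at least $3\mu\varepsilon\hat\lambda|x_j^{k+1}|$. Thus
\[
V_{k+1}\le V_k-c\Delta_k,\qquad \Delta_k=\|A(x^k-\tilde x^k)\|^2+\hat\lambda\|x^{k+1}_{S^c}\|_1 .
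\]
At the steps that are not quiet, set $\Delta_k=\hat\lambda^2\le C\cE$. Adding \eqref{account} gives
\[
\sum_k\Delta_k\le C(\|x^0-x_0\|^2+\sigma^2N).
\]
Given a small constant $c'$, we can take $C_\varepsilon$ so large that some $1\le k<k_0$ has $\Delta_{k-1}+\Delta_k\le c'\hat\lambda^2$. Both of these steps are quiet. Since $G_{SS}\succeq dI$,
\[
\|x^k-\tilde x^k\|\le C\big(\|A(x^k-\tilde x^k)\|+\|x^k_{S^c}\|_1\big)\le\mu\varepsilon\hat\lambda .
\]
By Step 1, the trajectory lies in $\cK$ from time $k+1$ on.

\emph{Step 3: counting coordinates near the median.} Let $P$ be the projector onto $(\range A_S)^\perp$, and let $u=A^TPw$. The vector $u_{S^c}$ satisfies the hypotheses of Lemma~\ref{lem:count}. Put $z^*=z(x^*)$, and for $j\notin S$ define
\[
\varphi_j(\lambda)=|u_j+\lambda v_j|-\lambda/\gamma .
\]
By \eqref{explicit}, $y-Ax^*=Pw+\lambda^*p$. Therefore $|z^*_j|-m(z^*)=\mu\varphi_j(\lambda^*)$.

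Call $j\notin S$ \emph{slow} if $b_j\le d/(4\gamma)$, and \emph{fast} otherwise. The set $F$ of fast indices has $|F|\le C\gamma|S|\log N$. So $\gamma|F|=o(N)$, and at least $N/2$ indices are slow. For $i\in F$ let $\rho_{ji}=\operatorname{Cov}(u_j,u_i)/\operatorname{Var}(u_i)$. The covariance of $u$ is $\sigma^2(G-G_{\cdot S}G_{SS}^{-1}G_{S\cdot})$, and $\|G_{SS}^{-1}G_{Si}\|_1\le b_i/d\le1$. Hence $\sum_j|\rho_{ji}|\le C\log N$.

Let $\omega_0=\sigma\log^2N/N$ and $\omega_1=\nu\sigma/4$. We claim that with probability $1-O(1/N)$, for all $\lambda\in\Lambda$, $\omega\in[\omega_0,\omega_1]$, $i\in F$ and both signs,
\begin{align}
\#\{j\text{ slow}:0<\pm\varphi_j(\lambda)\le\omega/2\}-\#\{j\in F:|\varphi_j(\lambda)|\le2\gamma\omega\}&\ge cN\omega/\sigma,\label{local}\\
\#\{j\notin S:|\varphi_j(\lambda)|\le|\rho_{ji}|\sigma\log N\}&\le C\log^2N.\label{resample}
\end{align}
For slow $j$ we have $|\lambda v_j|\le\nu\sigma/2$, so $u_j$ has density at least $c/\sigma$ on the relevant intervals. All densities are at most $C/\sigma$. The three counts thus have means at least $cN\omega/\sigma$, at most $C\gamma|F|\omega/\sigma$, and at most $C\log^2N$, respectively.

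Apply Lemma~\ref{lem:count} with $\xi=C\log N$ on a grid of spacing $\sigma/N$ in $(\lambda,\omega)$, which has polynomially many points. Each $\varphi_j$ is $2$-Lipschitz. To pass from the grid to all $(\lambda,\omega)$, shrink the first window by $O(\sigma/N)$, and enlarge the other two by $O(\gamma\sigma/N)$ and $O(\sigma/N)$. This preserves the bounds on the means. Since $N\omega/\sigma\ge\log^2N$, the claim follows.

\emph{Step 4: no fast coordinate lies at the median.} We show that, with the probability stated in the theorem,
\begin{equation}\label{gap}
|\varphi_i(\lambda^*)|>4\gamma\omega_0\qquad\text{for all }i\in F .
\end{equation}
Let $n(\lambda)=|S|+\#\{j\notin S:\varphi_j(\lambda)>0\}$. When $\lambda$ grows by $\gamma\omega$, each slow $\varphi_j$ drops by at least $3\omega/4$, and each fast one moves by at most $2\gamma\omega$. The interval $\Lambda$ has length at most $\gamma\omega_1$. So \eqref{local} gives
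\begin{equation}\label{mono}
n(\lambda)-n(\lambda+\gamma\omega)\ge cN\omega/\sigma
\end{equation}
whenever $\omega\ge\omega_0$ and both arguments lie in $\Lambda$.

Fix $i\in F$. By \eqref{quant}, with \eqref{resample} bounding the number of ties, $|n(\lambda^*)-qN|\le C\log^2N$. The vector $(u_j-\rho_{ji}u_i)_j$ is independent of $u_i$. Let $n_i$ be the count built from this vector in place of $u$. Let $\lambda^{(i)}$ be a minimizer of $|n_i(\lambda)-qN|$ over $\Lambda$, chosen as a measurable function of this vector.

With probability $1-O(1/N)$ we have $\|u\|_\infty\le\sigma\log N$. Then \eqref{resample} gives $|n_i-n|\le C\log^2N$ on $\Lambda$. It follows that $|n(\lambda^{(i)})-n(\lambda^*)|\le C\log^2N$, and \eqref{mono} gives $|\lambda^{(i)}-\lambda^*|\le C\gamma\omega_0$.

So if \eqref{gap} fails at $i$, then $|\varphi_i(\lambda^{(i)})|\le C\gamma\omega_0$. Since $\lambda^{(i)}$ is independent of $u_i$, this last event has probability at most $C\gamma\omega_0/\sigma$. The sum over $i\in F$ is at most $C\gamma^2|S|\log^3N/N$.

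\emph{Step 5: contraction.} Let $x\in\cK$, $z=z(x)$, $m^*=m(z^*)$ and $\omega=d\|x-x^*\|_\infty/(2\gamma)$. We claim that
\begin{equation}\label{lip}
|m(z)-m^*|\le\mu\omega .
\end{equation}
In passing from $z^*$ to $z$, slow entries move by at most $\mu\omega/2$ and fast entries by at most $2\mu\gamma\omega$. The magnitudes on $S$ stay above $2m^*$. There are three cases.

If $\omega>\omega_1$, then \eqref{lip} holds because $\lambda(x)$ and $\lambda^*$ both lie in $\Lambda$.

If $\omega_0\le\omega\le\omega_1$, then the number of entries of $|z|$ above $m^*+\mu\omega$ is at most
\[
n(\lambda^*)-\#\{j\text{ slow}:0<\varphi_j(\lambda^*)\le\omega/2\}+\#\{j\in F:|\varphi_j(\lambda^*)|\le2\gamma\omega\}.
\]
This is less than $qN$, by \eqref{quant} and \eqref{local}. In the same way, more than $qN$ entries of $|z|$ are at least $m^*-\mu\omega$. Now \eqref{lip} follows from \eqref{quant}.

If $\omega<\omega_0$, apply \eqref{local} at $\omega_0$. It shows that the order statistics defining $m^*$ lie within $\mu\omega_0/2$ of $m^*$. Move the slow entries first. These order statistics change by at most $\mu\omega/2$, so they stay in $[m^*-\mu\omega_0,m^*+\mu\omega_0]$. Then move the other entries. By \eqref{gap}, each of them remains outside this interval and on the same side of it. The order statistics do not change again, which proves \eqref{lip}.

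Inequality \eqref{lip} says that $|\lambda(x)-\lambda^*|\le\frac d2\|x-x^*\|_\infty$. By Step 1, the next iterate $x^+$ satisfies
\[
x^+_S-x^*_S=B_{SS}(x_S-x^*_S)-\mu(\lambda(x)-\lambda^*)\varsigma .
\]
The matrix $B_{SS}$ has norm at most $1-\mu d$ on $\ell_\infty$. Hence $\|x^+-x^*\|_\infty\le(1-\mu d/2)\|x-x^*\|_\infty$. Together with Step 2, this proves (ii).
\end{IEEEproof}

\section{Examples}\label{sec:examples}

We check the hypotheses for the two deterministic problems tested in \cite{fs}.

\subsection{Deconvolution}

Let $q=1/2$, and let $A$ be the full convolution with a fixed nonzero filter of length $\ell$, scaled to have peak frequency response $1$. Then $A$ has rank $N$, and $G_{ij}=g(i-j)$, where $g$ is the autocorrelation of the filter.

The matrix $G$ differs from a circulant by a matrix of rank at most $2\ell$. The eigenvalues of the circulant are equispaced samples of a nonzero, nonnegative trigonometric polynomial. So for small $a$ and large $N$, at least $(1-\eta)N$ singular values of $A$ are at least $a$. By interlacing, Definition~\ref{def:adm}(a) holds with $\delta=1/4$, for every $\mu\in(0,2)$. The frequency response may have zeros.

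Suppose the spikes are at least $2\ell$ apart, and let $g_*=\max_{n\ne0}|g(n)|<g(0)$. Each column overlaps at most one column of $A_S$. Thus $d=g(0)$, and for $j\notin S$,
\[
b_j\le g_*,\qquad \dist(A_j,\range A_S)^2\ge g(0)-g_*^2/g(0).
\]
So $S$ is separated, and Theorem~\ref{thm:global} applies whenever $\mu g(0)\le1$. For a moving average of length $\ell\ge2$ we have $g(0)=1/\ell$, which allows every $\mu\in(0,2)$. With $\gamma=C_\varepsilon\sqrt{\log N}$, the probability tends to $1$ for $o(N/\log^4N)$ spikes.

Theorem~\ref{thm:oracle} also covers the Bernoulli--Gaussian signals of \cite{fs}, which have density $\rho$ and unit power. Let $x^\natural$ keep the spikes that have no other spike within distance $2\ell$. By the law of large numbers, with probability tending to $1$,
\[
\cE/N\le C\rho\,(1+\gamma^2\sigma^2)+\sigma^2e^{-c_1\gamma^2}.
\]
At any fixed noise level, the theorem therefore applies with a fixed large $\gamma$ and a fixed small $\rho$.

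\subsection{Truncated DCT}

Let $A$ consist of the first $M=\lfloor\alpha N\rfloor$ rows of the orthonormal DCT-II, with $q<\alpha\le1$ and $\mu=1$. For $0\le i,j<N$,
\[
G_{ij}=K(i-j)+K(i+j+1),\qquad K(n)=\frac{\sin((M-\frac12)\pi n/N)}{2N\sin(\pi n/2N)} .
\]
We have $K(0)\to\alpha$, and $K(n)\to\sin(\pi\alpha n)/(\pi n)$ for each fixed $n\ne0$. Also $|K(n)|\le1/(2\dist(n,2N\mathbb{Z}))$. So for large $N$ there is $c>0$ with $|K(n)|\le(1-c)\alpha$ for all $n\notin2N\mathbb{Z}$. The column norms are therefore bounded below, and Definition~\ref{def:adm}(b) holds. Moreover $\sum_i|G_{ij}|=O(\log N)$.

Suppose the spikes are at distance at least $h$ from one another and from both ends, and let $\zeta=C\log N/h$. Summing the bound on $K$ gives $d\ge\alpha-\zeta$, and $b_j\le(1-c)\alpha+\zeta$ for $j\notin S$. We also have
\[
\dist(A_j,\range A_S)^2\ge G_{jj}-b_j^2/d .
\]
If $j$ is within $h/2$ of a spike, then $G_{jj}\ge\alpha-\zeta$. Otherwise $b_j\le\zeta$. In both cases the distance is bounded below when $\zeta$ is small.

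So $S$ is separated when $h$ is a large multiple of $\log N$, and Theorems~\ref{thm:oracle} and~\ref{thm:global} apply. The median is covered when $\alpha>1/2$. When $\alpha<1/2$ it has interpolating fixed points, by Proposition~\ref{prop:barrier}(i), while every quantile $q<\alpha$ remains covered.

\section{Conclusion \& Future Work}

We proved that adaptive ISTA with the MAD finds the noise level from every initial point, for deterministic matrices that include convolutions and the truncated DCT above rank $N/2$. It then performs like the LASSO with known $\sigma$. For separated spikes above the noise, it converges linearly to a unique fixed point. The rank barrier also gives a practical rule: choose the quantile $q$ below $M/N$.

Three questions remain open.
\begin{enumerate}
\item Our lower bound on $\gamma$ comes from a union bound and is very large. The values near $1.5$ and $1.8$ used in \cite{fs} are not covered.
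\item We do not know whether Theorem~\ref{thm:collapse} holds for the median for every step size and every matrix with $(1/2+\delta)N$ singular values bounded below.
\item Theorem~\ref{thm:oracle} controls time averages. We do not know whether the last iterate obeys the same bound under the certificate condition alone.
\end{enumerate}

\end{document}
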